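# CHATTERING AND FINITE SWITCHING IN ELLIPTIC BANG-BANG CONTROL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the switching sets of stationary controls for box-constrained semilinear Poisson problems with smooth data and no Tikhonov term. Where the strict Kelley condition holds and the singular control lies strictly between the bounds, a bang-bang region can meet a singular region only through switching surfaces of infinite total area. If the rescaled adjoint state is close to Fuller's one-dimensional solution, the junction is a $C^{1,\gamma}$ hypersurface on which these surfaces accumulate geometrically. For linear-quadratic tracking with wide symmetric bounds and a target that vanishes nowhere on the boundary, this describes the optimal control in the whole domain. Where the singular control lies far outside the bounds, relative to their width, the switching set has locally finite area and the usual level set estimate holds locally with the optimal exponent $1/4$.

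**Key words.** bang-bang control, structural assumption, singular control, Fuller phenomenon, free boundary

**AMS subject classifications.** 49K20, 49K30, 49N60, 35R35

## 1. Introduction.

This paper concerns the shape of the solutions of

$$(P)\quad\begin{cases}\text{Minimize} & J(u):=\int_\Omega L(x,y_u(x))\,\mathrm dx\\ \text{such that} & \alpha\le u\le\beta\quad\text{a.e. in }\Omega,\end{cases}$$

where $-\Delta y_u+a(\cdot,y_u)=u$ in $\Omega\subset\mathbb R^n$ and $y_u=0$ on $\Gamma=\partial\Omega$. A local solution $\bar u$ has an adjoint state $\bar\varphi$ with

$$\bar u=\alpha\ \text{ where }\bar\varphi>0,\qquad \bar u=\beta\ \text{ where }\bar\varphi<0.\tag{1.1}$$

Casas, D. Wachsmuth, and G. Wachsmuth [7] base their second-order conditions on the structural assumption

$$\big|\{|\bar\varphi|\le\varepsilon\}\big|\le K\varepsilon .\tag{1.2}$$

It replaces the hypothesis, customary for ordinary differential equations, that the switching function has finitely many zeros, all simple. Condition (1.2) and its variants also underlie error estimates [10], stability results [18], and no-gap conditions [8]. All of them are assumptions on the unknown solution. We ask what the optimality system itself says about the switching set when the data are smooth. The area of this set plays the role of the number of switches.

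Eliminating the state gives $\Delta^2\bar\varphi=F\bar u+R$ with continuous $F$ and $R$. Here $F=L_{yy}-a_{yy}\bar\varphi$ is the coefficient in the formula for $J''(\bar u)$ in [7, (2.5)], and $F>0$ is the strict Kelley condition. Where $F\ne0$, we call $u_s=-R/F$ the singular control. We prove four results, in every dimension $n\ge2$.

1. Where $F>0$ and $\alpha<u_s<\beta$, every junction of a bang-bang region with a singular region carries infinite variation of $\bar u$. The divergence is at least logarithmic (Theorem 2.3).
2. If in addition a rescaling of $\bar\varphi$ is close to Fuller's solution, the junction is a $C^{1,\gamma}$ hypersurface, approached by a geometric sequence of switching hypersurfaces (Theorem 2.5).
3. For linear-quadratic tracking with $|u|\le b$, large $b$, and a target without zeros on $\Gamma$, this closeness is automatic. The optimal control consists of infinitely many nested bang-bang layers around a singular core (Theorem 2.8).
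4. Where $\beta-\alpha<\eta|u_s-\alpha|$, with a constant $\eta=\eta(n)>0$, the switching set has locally finite area. There (1.2) holds locally with $\varepsilon^{1/4}$ in place of $\varepsilon$, and this exponent is optimal (Theorem 3.1).

By the third result, optimal controls of the most basic model problem have unbounded variation and violate (1.2) for an open set of smooth targets. By contrast, bang-bang minimizers are generic under linear perturbations from $L^\infty(\Omega)$ [11].

For ordinary differential equations, the accumulation of switches was discovered by Fuller [13]; see [2] for the dual variational problem. The obstruction to a regular junction is due to Kelley, Kopp, and Moyer [15]. Structural stability was established by Kupka [16] and by Zelikin and Borisov [20]. Theorems 2.3 and 2.5 are elliptic counterparts of these results.

The closest regularity results for elliptic problems are [5, 12], which treat controls acting as potentials. In [12] the switching function solves a second-order equation related to [17], and the analysis uses a monotonicity formula. Our equation has order four and oscillating blow-ups, and we use no such formula. We are not aware of earlier results on its free boundary in several variables.

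Some tools are borrowed. Lemma 2.2 is a local form of the compact support property in [3]. Improvement of flatness by compactness is a standard scheme; see [9], and [1] for a fourth-order obstacle problem. Estimating a differentiated equation in $L^1$ to bound a perimeter goes back to [4].

## 2. Junctions with a singular region.

### 2.1. Preliminary results.

The following hypotheses hold throughout.

(A1) $\Omega\subset\mathbb R^n$, $n\ge2$, is a bounded domain with $C^\infty$ boundary.

(A2) $a,L\in C^\infty(\bar\Omega\times\mathbb R)$ with $a_y\ge0$, and $\alpha,\beta\in C^\infty(\bar\Omega)$ with $\alpha<\beta$ in $\bar\Omega$.

(A3) $\bar u$ is admissible and stationary. That is, (1.1) holds, where $\bar y=y_{\bar u}$ and $\bar\varphi\in H_0^1(\Omega)$ solves $-\Delta\bar\varphi+a_y(\cdot,\bar y)\bar\varphi=L_y(\cdot,\bar y)$.

Elliptic regularity gives $\bar y\in W^{2,p}(\Omega)$ and $\bar\varphi\in W^{4,p}(\Omega)$ for all $p<\infty$. Applying $-\Delta$ to the adjoint equation, we obtain

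$$\Delta^2\bar\varphi=F\bar u+R,\qquad F=L_{yy}(\cdot,\bar y)-a_{yy}(\cdot,\bar y)\bar\varphi,\tag{2.1}$$

where $R$ is a smooth function of $(x,\bar y,\nabla\bar y,\bar\varphi,\nabla\bar\varphi)$. Thus $f_\alpha:=F\alpha+R$ and $f_\beta:=F\beta+R$ belong to all these spaces $W^{1,p}(\Omega)$. We put

$$\Omega_s:=\{f_\alpha<0<f_\beta\}=\{F>0,\ \alpha<u_s<\beta\}.$$

The derivatives of $\bar\varphi$ up to order four vanish a.e. on $\{\bar\varphi=0\}$. Hence in $\Omega_s$ the adjoint state solves

$$\Delta^2\varphi=H_{\lambda(x)}(\varphi),\qquad H_\lambda(s):=-\lambda_+\chi_{\{s>0\}}+\lambda_-\chi_{\{s<0\}},\tag{2.2}$$

with $\lambda=(\lambda_+,\lambda_-)=(-f_\alpha,f_\beta)\in(0,\infty)^2$. Note that $H_\lambda$ is nonincreasing.

The form of (2.2) is preserved by the rescaling $\varphi_{x,r}(z):=r^{-4}\varphi(x+rz)$. We write

$$S(\varphi):=\{x: D^i\varphi(x)=0\text{ for }0\le i\le3\},\qquad S:=S(\bar\varphi).$$

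Balls $B_r$ are centered at the origin, and $x=(x',x_n)$.

**LEMMA 2.1.** *Let $\varphi\in W^{4,2}(B_\rho)$ satisfy $|\Delta^2\varphi-\kappa|\le\eta$ with constants $\kappa,\eta$. For $x\in B_{\rho/2}$ and $r\le\rho/4$ there is a polynomial $P$ of degree at most four with $\Delta^2P=\kappa$ and*
$$\|\varphi_{x,r}-P\|_{C^{3,1/2}(\bar B_1)}\le C(n)\eta+C'r,$$
*where $C'$ is independent of $x$ and $r$.*

*Proof.* Write $\varphi$ as the sum of a multiple of $|x|^4$, a biharmonic function, and the biharmonic potential of $(\Delta^2\varphi-\kappa)\chi_{B_\rho}$. Taylor's formula handles the biharmonic function. By the Calderón–Zygmund theory, the fourth derivatives of the potential have BMO norm at most $C\eta$. The John–Nirenberg, Poincaré, and Sobolev inequalities then give a polynomial approximation with error $C\eta$. Adding $O(\eta)|z|^4$ achieves $\Delta^2P=\kappa$. $\square$

We use the following Caccioppoli inequality for $W\in H^2(B_1)$ and $\zeta\in C_c^\infty(B_1)$:

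$$\tfrac12\|\Delta(\zeta^2W)\|_{L^2}^2\le\int\Delta W\,\Delta(\zeta^4W)\,\mathrm dx+C_\zeta\|W\|_{L^2(B_1)}^2.\tag{2.3}$$

Indeed, with $V=\zeta^2W$ the integrand equals $(\Delta V+E_1)(\Delta V+E_2)$, where $|E_i|\le C(|\zeta\nabla W|+|W|)$. Integration by parts gives $\|\zeta\nabla W\|_{L^2}^2\le C\|W\|_{L^2}(\|\Delta V\|_{L^2}+\|W\|_{L^2})$, and Young's inequality yields (2.3).

**LEMMA 2.2.** *There is $c_0=c_0(n)>0$ with the following property. If $\varphi\in W^{4,2}_{\rm loc}(B_1)$ is continuous, $\varphi\Delta^2\varphi\le-\lambda_0|\varphi|$ with $\lambda_0>0$, and $\|\varphi\|_{L^2(B_1)}\le c_0\lambda_0$, then $\varphi=0$ in $B_{1/2}$.*

*Proof.* We may take $\lambda_0=1$. For $x\in B_{1/2}$ and $r\le1/2$ put $e(r)=\|\varphi_{x,r}\|_{L^2(B_1)}$. By (2.3) and Sobolev's inequality, for some $p>2$,
$$\|\varphi_{x,r}\|_{L^1(B_{1/2})}\le Ce(r)^2,\qquad\|\varphi_{x,r}\|_{L^p(B_{1/2})}\le Ce(r).$$
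Interpolation gives $e(r/2)\le Ce(r)^{1+\vartheta}$ with $\vartheta>0$. Since $e(1/2)\le Cc_0$, we have $e(2^{-j})\to0$ if $c_0$ is small. Hence $\varphi(x)=0$. $\square$

### 2.2. Chattering at every junction.

We denote by $|D\bar u|(U)\in[0,\infty]$ the total variation of $\bar u$ in an open set $U$.

**THEOREM 2.3.** *Assume* (A1)–(A3).

(1) *The set $\partial S\cap\Omega_s$ has measure zero. Almost everywhere in $\Omega_s$, we have $\bar u=u_s$ in $\operatorname{int}S$ and $\bar u\in\{\alpha,\beta\}$ outside $\operatorname{int}S$.*

(2) *If a ball $B\Subset\Omega_s$ meets both $\operatorname{int}S$ and $\Omega\setminus S$, there is $c>0$ such that, for all small $h>0$,*
$$|D\bar u|\big(\{x\in B:\operatorname{dist}(x,S)>h\}\big)\ge c\,|\log h|.$$

*In particular, if $U\subset\Omega_s$ is open and connected and $\bar u\in BV_{\rm loc}(U)$, then either $\bar u$ is bang-bang in $U$ or $\bar u=u_s$ a.e. in $U$.*

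*Proof.* Fix a compact set in $\Omega_s$. We claim that there is $c>0$ such that, for all $x\in\partial S$ in this set and all $r\le c$,

$(*)$ the ball $B_r(x)$ contains a ball at distance at least $cr$ from $S$, in which both $\{\bar\varphi>0\}$ and $\{\bar\varphi<0\}$ have measure at least $cr^n$.

Suppose this fails with $c=1/k$ at $x_k,r_k$. By Lemma 2.2, the numbers $\|\bar\varphi_{x_k,r_k}\|_{L^2(B_1)}$ are bounded away from zero. By Lemma 2.1, the functions $\bar\varphi_{x_k,r_k}$, normalized in $L^2(B_1)$, are then bounded in $C^{3,1/2}(\bar B_1)$. A subsequence converges in $C^3$ to some $\psi\ne0$ with
$$\Delta^2\psi\in L^\infty(B_1),\qquad\psi\Delta^2\psi\le0,\qquad0\in S(\psi).$$
It suffices to find a point of $B_1\setminus S(\psi)$ in every neighborhood of which $\psi$ takes both signs. The $C^3$ convergence then gives $(*)$ with a fixed constant, a contradiction.

If there is no such point, then $B_1\setminus S(\psi)$ is the disjoint union of open sets $U_+$ and $U_-$ with $\pm\psi\ge0$ in $U_\pm$. All derivatives of $\psi$ up to order three vanish on $B_1\cap\partial U_+$. Therefore $\psi^+=\psi\chi_{U_+}$ lies in $W^{4,p}_{\rm loc}(B_1)$, and $\Delta^2\psi^+=\chi_{U_+}\Delta^2\psi\le0$.

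The function $\Delta\psi^+$ is thus superharmonic and vanishes at $0$, so its spherical means about $0$ are nonpositive. Since $\psi^+(0)=0$, the same follows for the means of $\psi^+$. Hence $\psi^+=0$, and likewise $\psi^-=0$. This contradiction proves $(*)$.

By $(*)$, the set $\partial S\cap\Omega_s$ has no density points. Also $\{\bar\varphi=0\}\setminus S$ is a null set. Now (1) follows from (1.1) and (2.1).

For (2), choose balls of equal radius compactly contained in $B\cap\operatorname{int}S$ and in $B\setminus S$. The parallel segments joining corresponding points all meet $\partial S$. For small $r$ we thus obtain at least $c'r^{1-n}$ disjoint balls $B_r(x)\subset B$ with $x\in\partial S$. By Poincaré's inequality, $\bar u$ has variation at least $c'r^{n-1}$ in each of the smaller balls given by $(*)$. So its variation in $B\cap\{cr/2<\operatorname{dist}(\cdot,S)<r\}$ is bounded below independently of $r$. Summing over a geometric sequence of radii proves (2).

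For the last assertion, apply (2) at a boundary point of $\operatorname{int}S$ in $U$. $\square$

### 2.3. Regularity of flat junctions.

We first recall Fuller's solution. It is classical [2, 13, 20], and we include a proof of the properties we need.

**LEMMA 2.4.** *For $\lambda\in(0,\infty)^2$ there are $\Phi_\lambda\in W^{4,\infty}_{\rm loc}(\mathbb R)$ and $q_\lambda\in(0,1)$ with*
$$\Phi_\lambda''''=H_\lambda(\Phi_\lambda),\qquad\Phi_\lambda=0\text{ on }(-\infty,0],\qquad\Phi_\lambda(q_\lambda t)=q_\lambda^4\Phi_\lambda(t).$$
*The function $\Phi_\lambda$ has exactly two zeros in $(q_\lambda,1]$. They are simple, and one of them is $1$. The number $q_\lambda$ and the function $\Phi_\lambda\in C^3_{\rm loc}(\mathbb R)$ depend continuously on $\lambda$.*

*Proof.* Let $\phi_s$ be the unique minimizer of
$$\int_0^\infty\tfrac12(\phi'')^2+\lambda_+\phi^++\lambda_-\phi^-\,\mathrm dt,\qquad\phi(0)=0,\quad\phi'(0)=s.$$
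It solves the differential equation. Moreover $\phi_0=0$, and $\phi_{\sigma^3s}(t)=\sigma^4\phi_s(t/\sigma)$ for $\sigma>0$.

Let $s\ne0$. Until its first positive zero, $\phi_s$ is a quartic whose leading coefficient has the sign of $-s$. So this zero $t_1$ exists. By uniqueness, $\phi_s(t_1+\cdot)=\phi_{s_1}$ with $s_1=\phi_s'(t_1)$. If $s_1=0$, then $\phi_s=H_\lambda(s)(t-t_1)^4/24$ on $(0,t_1)$, which has the wrong sign. Hence $ss_1<0$.

At the second positive zero $t_2$ of $\phi_1$, the slope is therefore $q^3$ for some $q>0$, and $\phi_1(t_2+t)=q^4\phi_1(t/q)$. This tail has $q^5$ times the total energy, so $q<1$. The zeros accumulate at $T=t_2/(1-q)$, and $\phi_1$ vanishes beyond $T$. Put $\Phi_\lambda(t)=T^{-4}\phi_1(T-Tt)$ for $t\le1$ and extend it by self-similarity. Continuity in $\lambda$ follows from uniqueness, compactness, and the simplicity of the zeros. $\square$

Consequently $ct^4\le|\Phi_\lambda(t)|+t|\Phi_\lambda'(t)|\le Ct^4$ for $t>0$. A *$\lambda$-profile* with parameters $\sigma>0$, $|\nu|=1$, $d\in\mathbb R$ is the function
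$$\Psi(x)=\sigma^{-4}\Phi_\lambda\big(\sigma(x\cdot\nu-d)\big).$$
Rescalings of profiles are profiles, and $\sigma$ can always be reduced to $[q_\lambda,1]$.

**THEOREM 2.5.** *There is $\gamma=\gamma(n)>0$, and for each $\lambda^0\in(0,\infty)^2$ there is $\varepsilon_0>0$, with the following property. Let $\varphi\in W^{4,2}_{\rm loc}(B_1)$ solve (2.2), and suppose that*
$$\|\lambda-\lambda^0\|_{C^{0,1/2}(B_1)}+\|\varphi-\Psi^0\|_{L^2(B_1)}\le\varepsilon_0\tag{2.4}$$
*for a $\lambda^0$-profile $\Psi^0$ with $\nu=e_n$ and $d=0$. Then the following statements hold in the cylinder $\mathcal C=\{|x'|<1/4,\ |x_n|<1/4\}$.*

(1) *$S(\varphi)=\{x_n\le g(x')\}$ with $g\in C^{1,\gamma}$. The norm $\|g\|_{C^1}$ tends to zero with the left side of (2.4).*

(2) *At every zero of $\varphi$ outside $S(\varphi)$ we have $\partial_n\varphi\ne0$. There are $C^3$ functions $g_1>g_2>\cdots$, converging uniformly to $g$, whose graphs form the zero set of $\varphi$ in $\{g<x_n\le g_1\}$. They satisfy*
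$$\frac{g_{j+2}(x')-g(x')}{g_j(x')-g(x')}\longrightarrow q_{\lambda(x',g(x'))}.$$

(3) *For small $\varepsilon>0$, we have $c\varepsilon^{1/4}\le|\{x\in\mathcal C:0<|\varphi(x)|\le\varepsilon\}|\le C\varepsilon^{1/4}$.*

For $\varphi=\bar\varphi_{x,r}$ with $x\in\Omega_s$ and $\lambda^0=\lambda(x)$, the first term in (2.4) is small whenever $r$ is small.

The key to the proof is the linearized equation. Its potential is supported on infinitely many hyperplanes and scales like $x_n^{-4}$. Nevertheless, its boundary exponents can be found exactly: symmetries supply two of them, and a conserved form determines the others.

**LEMMA 2.6.** *Let $\Phi=\sigma^{-4}\Phi_{\lambda^0}(\sigma\,\cdot)$ have the positive zeros $t_j$, and put*
$$\mu=\sum_j\frac{\lambda^0_++\lambda^0_-}{|\Phi'(t_j)|}\,\delta_{t_j}.$$
*Let $w\in H^2(B_{1/2})$ with $\|w\|_{L^2}\le1$ vanish for $x_n<0$ and solve $\Delta^2w+\mu(x_n)w=0$ in the sense of distributions for $x_n>0$. Then there is a function*
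$$w_0(x)=(c_1+\xi\cdot x')\Phi'(x_n)+c_2\big(x_n\Phi'(x_n)-4\Phi(x_n)\big)$$
*with $|c_1|+|c_2|+|\xi|\le C$ and $|w-w_0|\le C|x|^5$ in $B_{1/5}$. Here $C=C(n,\lambda^0)$.*

*Proof.* Write $t=x_n$ and $q=q_{\lambda^0}$, and take $\sigma\in[q,1]$.

*Tangential regularity.* We have $\mu(\{t_j\})\le Ct_j^{-3}$. If $v(0)=v'(0)=0$, the trace inequality on $(t_j/2,t_j)$ and Hardy's inequality give
$$\int v^2\,\mathrm d\mu\le C\int\big(t^{-4}v^2+t^{-2}(v')^2\big)\,\mathrm dt\le C\int(v'')^2\,\mathrm dt.$$
So we may test the equation with $H_0^2$ functions on the half-ball. The equation is invariant under translations in $x'$, and $\mu\ge0$. Applying (2.3) repeatedly to tangential difference quotients gives $\|D_{x'}^mw\|_{H^2(B_{1/3})}\le C_m$ for all $m$. Hence $x'\mapsto w(x',\cdot)\in H^2(0,1/5)$ is smooth for $|x'|\le1/5$.

Let $W$ be $w$ or any of its tangential derivatives. Then $v=W(x',\cdot)$ solves
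$$v''''+\mu v=k,\qquad k:=-2\Delta_{x'}\partial_t^2W-\Delta_{x'}^2W,\qquad\|k\|_{L^2(0,1/5)}\le C.\tag{2.5}$$

*The exponents.* The solutions of $v''''+\mu v=0$ on $(0,\infty)$ form a four-dimensional space. On it, the form
$$[v,\tilde v]=v\tilde v'''-v'\tilde v''+v''\tilde v'-v'''\tilde v$$
is independent of $t$ and nondegenerate. The map $Tv=v(q\,\cdot)$ preserves this space and multiplies the form by $q^3$. Its eigenvalues therefore come in pairs with product $q^3$.

Differentiating the equation for $\Phi$ shows that $v_3=\Phi'$ and $v_4=t\Phi'-4\Phi$ are nonzero solutions. Their eigenvalues are $q^3$ and $q^4$, so the remaining eigenvalues are $1$ and $q^{-1}$. We obtain a basis $v_i$, $i\in\{-1,0,3,4\}$, with $v_i(qt)=q^iv_i(t)$. Moreover, $[v_i,v_l]\ne0$ exactly if $i+l=3$.

*The expansion.* Variation of constants in (2.5) gives $v^{(m)}=\sum_ia_i(t)v_i^{(m)}$ for $m\le3$, where $a_i$ is a fixed multiple of $[v_{3-i},v]$. Hence $|a_i'|\le Ct^{3-i}|k|$. The $a_i$ are bounded on $[1/10,1/5]$ by (2.5). The $L^2$ bound for $k$ yields
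$$a_{-1}=a_{-1}(0)+O(t^{9/2}),\quad a_0=a_0(0)+O(t^{7/2}),\quad a_3=O(1),\quad a_4=O(t^{-1/2}).$$
Since $v(t)\to0$ as $t\to0$, we have $a_{-1}(0)=a_0(0)=0$. It follows that $|v|\le Ct^3$ and $|v''|\le Ct$.

These bounds hold for every tangential derivative, so $|k|\le Ct$. Repeating the integration gives
$$v=a_3(0)v_3+a_4(0)v_4+O(t^5).$$
Apply this to $w(0,\cdot)$ and $\nabla_{x'}w(0,\cdot)$ in
$$w(x',t)=w(0,t)+x'\cdot\nabla_{x'}w(0,t)+O(|x'|^2t^3).$$
The assertion follows. $\square$

We record what closeness to a profile implies. Let $\varphi$ solve (2.2) in $B_1$, and let $\|\varphi-\Psi\|_{L^2(B_1)}\le\varepsilon$ be small, with the coefficients of both functions near $\lambda^0$. Since $|\Delta^2(\varphi-\Psi)|\le C$, interior estimates and interpolation give $\gamma=\gamma(n)>0$ with

$$\|\varphi-\Psi\|_{C^1(B_{3/4})}\le C\varepsilon^{8\gamma}.\tag{2.6}$$

Put $\omega=C\varepsilon^{2\gamma}$ with $C$ large. Lemma 2.2 on balls of radius $\omega$, and the lower bound for $|\Phi_\lambda|+t|\Phi_\lambda'|$, show that for $x\in\bar B_{1/2}$

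$$x\cdot\nu-d\le-\omega\ \Rightarrow\ x\in\operatorname{int}S(\varphi),\qquad x\cdot\nu-d\ge\omega\ \Rightarrow\ x\notin S(\varphi).\tag{2.7}$$

**LEMMA 2.7.** *There are $\theta\in(0,1/5)$ and $\delta,C>0$, depending on $n$ and $\lambda^0$, with the following property. Let $\varphi$ solve (2.2) in $B_1$ with $0\in\partial S(\varphi)$. Suppose that $0<\varepsilon\le\delta$ and*
$$|\lambda(0)-\lambda^0|\le\delta,\qquad\|\lambda-\lambda(0)\|_{L^\infty(B_1)}\le\delta\varepsilon,\qquad\|\varphi-\Psi\|_{L^2(B_1)}\le\varepsilon$$
*for a $\lambda(0)$-profile $\Psi$. Then there is a $\lambda(0)$-profile $\tilde\Psi$, whose parameters $(\log\sigma,\nu,d)$ differ from those of $\Psi$ by at most $C\varepsilon$, such that*
$$\|(\varphi-\tilde\Psi)_{0,\theta}\|_{L^2(B_1)}\le\theta^{1/2}\varepsilon.$$

*Proof.* The constants $\theta$ and $C$ will depend only on the constant of Lemma 2.6. Suppose that there are counterexamples $\varphi_k,\Psi_k,\lambda_k,\varepsilon_k$ with $\delta_k\to0$. Rotate so that $\nu_k=e_n$. By (2.7), $d_k\to0$. Along a subsequence, $\Psi_k\to\Phi(x_n)$ in $C^3$, with $\Phi$ as in Lemma 2.6.

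Put $w_k=(\varphi_k-\Psi_k)/\varepsilon_k$ and $H_k=H_{\lambda_k(0)}$. Then
$$\Delta^2w_k=\varepsilon_k^{-1}\big(H_k(\varphi_k)-H_k(\Psi_k)\big)+O(\delta_k).\tag{2.8}$$
Monotonicity gives $w_k\Delta^2w_k\le\delta_k|w_k|$. By (2.3), a subsequence converges to some $w$, weakly in $H^2_{\rm loc}(B_1)$ and strongly in $H^1_{\rm loc}(B_1)$. By (2.7), $w=0$ in $B_{1/2}\cap\{x_n<0\}$.

We pass to the limit in (2.8) in $B_{1/2}\cap\{x_n>0\}$. On compact sets avoiding the planes $\{x_n=t_j\}$, the first term on the right is eventually zero. Near such a plane, $\Psi_k$ vanishes on a plane $x_n=t^k$. By (2.6), $\varphi_k$ vanishes on a graph $x_n=t^k+h_k(x')$ with $h_k\to0$. The mean value theorem gives
$$h_k(x')=-\frac{\varepsilon_kw_k(x',t^k)}{\Phi'(t_j)+o(1)}.$$
The difference $H_k(\varphi_k)-H_k(\Psi_k)$ is supported between these two surfaces. There its modulus is $\lambda^0_++\lambda^0_-+o(1)$, and its sign is that of $-w_k(x',t^k)$. The traces of $w_k$ converge locally in $L^2$. Hence $\Delta^2w+\mu w=0$.

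Take $c_1,c_2,\xi$ from Lemma 2.6. Let $\tilde\Psi_k$ have the parameters
$$\sigma_k(1+c_2\varepsilon_k),\qquad\frac{(\varepsilon_k\xi,1)}{|(\varepsilon_k\xi,1)|},\qquad d_k-c_1\varepsilon_k.$$
Then $(\tilde\Psi_k-\Psi_k)/\varepsilon_k\to w_0$ uniformly, and
$$\varepsilon_k^{-1}\|(\varphi_k-\tilde\Psi_k)_{0,\theta}\|_{L^2(B_1)}\to\|(w-w_0)_{0,\theta}\|_{L^2(B_1)}\le C\theta.$$
This is a contradiction if $\theta$ was chosen with $C\theta<\theta^{1/2}$. $\square$

*Proof of Theorem 2.5.* Let $z\in\partial S(\varphi)\cap B_{1/2}$. Lemma 2.7 applies to $\varphi_{z,1/2}$ with a number $\varepsilon$ that is independent of $z$, tends to zero with $\varepsilon_0$, and satisfies $\varepsilon_0\le\delta\varepsilon$. The Hölder bound on $\lambda$ allows us to iterate at the radii $r_j=\theta^j/2$ with errors $\varepsilon_j=\theta^{j/2}\varepsilon$.

In unscaled coordinates centered at $z$, step $j$ changes $\log\sigma$ and $\nu$ by $O(\varepsilon_j)$, and $d$ by $O(\varepsilon_jr_j)$. Also $|d|\le r_j$ by (2.7). So the profiles converge to a $\lambda(z)$-profile $\Psi_z$ whose support is bounded by a hyperplane through $z$. Its normal satisfies $|\nu_z-e_n|\le C\varepsilon$, and

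$$\|(\varphi-\Psi_z)_{z,r}\|_{L^2(B_1)}\le C\varepsilon r^{1/2}\qquad(0<r\le1/2).\tag{2.9}$$

By self-similarity, (2.9) determines $\Psi_z$ uniquely among such profiles. Compactness then shows that $z\mapsto\Psi_z$ is continuous in $C^3_{\rm loc}$.

Put $\varepsilon'=C\varepsilon^{2\gamma}$. For $0<|x-z|\le1/4$, (2.7) and (2.9) give
$$\begin{aligned}(x-z)\cdot\nu_z\le-\varepsilon'|x-z|^{1+\gamma}&\ \Rightarrow\ x\in\operatorname{int}S(\varphi),\\(x-z)\cdot\nu_z\ge\varepsilon'|x-z|^{1+\gamma}&\ \Rightarrow\ x\notin S(\varphi).\end{aligned}$$
By (2.7) at scale one, each segment $\{x'\}\times(-1/4,1/4)$ with $|x'|\le1/3$ meets $\partial S(\varphi)$, and does so only near $x_n=0$. The two implications show that the intersection is a single point $(x',g(x'))$. They also give a first-order expansion of $g$ at every point, with a uniform remainder of order $1+\gamma$. This proves (1).

Next, (2.6) and (2.9) imply that at $z+te_n$, for $0<t\le1/3$,
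$$|\varphi-\Psi_z|+t|\partial_n(\varphi-\Psi_z)|\le\varepsilon't^{4+\gamma}.\tag{2.10}$$
As a function of $\log t$, the quotient $t^{-4}\Psi_z(z+te_n)$ is periodic with two simple zeros per period. We can label these zeros $t_j(z)$ continuously in $x'$, with $t_{j+2}(z)=q_{\lambda(z)}t_j(z)$. By (2.10), the zeros of $t\mapsto\varphi(z+te_n)$ are simple and correspond bijectively to the $t_j(z)$, with relative error $O(\varepsilon't_j^\gamma)$. Starting the labels at a sufficiently small zero, we obtain (2) from the implicit function theorem.

Finally, (2.10) gives $ct^4\le|\varphi|+t|\partial_n\varphi|\le Ct^4$. For a small level $s>0$, the set $\{|\varphi|\le s\}$ on each vertical line therefore contains $(0,cs^{1/4})$. Outside $(0,Cs^{1/4})$ it consists of intervals of length at most $Cs/t_j^3$ around the zeros. Summing this geometric series proves (3). $\square$

### 2.4. The tracking problem with wide bounds.

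We now take $a=0$, $L=\frac12(y-y_d)^2$ with $y_d\in C^\infty(\bar\Omega)$, and $\beta=-\alpha=b>0$. The problem has a unique solution $\bar u$, and $F=1$, $u_s=-\Delta y_d$. Let $N$ be the inner unit normal on $\Gamma$.

**THEOREM 2.8.** (1) *If $y_d$ does not vanish identically on $\Gamma$, then $\bar u\notin BV_{\rm loc}(\Omega)$ for all large $b$.*

(2) *Suppose that $\|y_d\|_{C^3(\bar\Omega)}\le K$ and $|y_d|\ge1/K$ on $\Gamma$. For $b\ge b_0(\Omega,K)$ there are functions $0=d_0<d_1<d_2<\cdots$ in $C^3(\Gamma)$, converging uniformly to $d_\infty\in C^{1,\gamma}(\Gamma)$, such that*
$$\bar u(x+tN(x))=(-1)^j\,b\,\operatorname{sign}y_d(x)\qquad\text{for }x\in\Gamma,\quad d_j(x)<t<d_{j+1}(x).$$
*Beyond the layer $\{t<d_\infty\}$ we have $\bar y=y_d$ and $\bar u=-\Delta y_d$. The quotients $(d_\infty-d_{j+2})/(d_\infty-d_j)$ converge pointwise to limits in $(0,1)$. As $b\to\infty$, uniformly on $\Gamma$,*
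$$d_\infty=(\tau+o(1))\sqrt{|y_d|/b},\qquad\tau:=|\Phi_{(1,1)}''(1)|^{-1/2}.$$

The next lemma gives both the width of the layer and the uniqueness of its blow-up.

**LEMMA 2.9.** *Let $G$ be $\Omega$ or a half-space. Let $y,\varphi$ vanish on $\partial G$ and have uniformly bounded $H^2$ norms on the intersections of $G$ with unit balls. Suppose that*
$$-\Delta\varphi=y-\hat y,\qquad\varphi\,\Delta y\ge0,\qquad\varphi=0\ \text{ where }\operatorname{dist}(\cdot,\partial G)>T.$$
*Then for every ball $B$ of radius $T$,*
$$T^{-2}\|\varphi\|_{L^2(B\cap G)}+\|\Delta\varphi\|_{L^2(B\cap G)}\le C(G)\,T^{n/2}\|\hat y\|_{L^\infty}.$$

*Proof.* Let $x_0$ be the center of $B$. Put $\zeta=\exp\big(-\kappa\sqrt{1+|x-x_0|^2/T^2}\big)$ and $V=\zeta\varphi$. All norms below are in $L^2(G)$.

Hardy's inequality gives $\|V\|\le CT\|\nabla V\|$. Since $\|\nabla V\|^2\le\|V\|\|\Delta V\|$, we have $T^{-2}\|V\|+T^{-1}\|\nabla V\|\le C\|\Delta V\|$. Consequently, both $\zeta\Delta\varphi$ and $\zeta^{-1}\Delta(\zeta V)$ differ from $\Delta V$ by at most $C\kappa\|\Delta V\|$ in norm. Green's formula gives
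$$0\le\int_G\zeta V\,\Delta y\,\mathrm dx=\int_G(\zeta\hat y-\zeta\Delta\varphi)\,\zeta^{-1}\Delta(\zeta V)\,\mathrm dx.$$
For a fixed small $\kappa$, this implies $\|\Delta V\|\le C\|\zeta\hat y\|\le CT^{n/2}\|\hat y\|_{L^\infty}$. $\square$

*Proof of Theorem 2.8.* Let $b\ge2\|\Delta y_d\|_{L^\infty}$. Then $\Omega_s=\Omega$ and $\lambda_\pm\ge b/2$. We have $\bar\varphi\not\equiv0$ because $y_d\notin H_0^1(\Omega)$.

Choose a point of $\operatorname{supp}\bar\varphi$ at maximal distance $T$ from $\Gamma$, and let $B$ be the ball of radius $T$ about it. Lemmas 2.2 and 2.9 give
$$c\,b\,T^{4+n/2}\le\|\bar\varphi\|_{L^2(B)}\le CT^{2+n/2}.$$
Thus $T\le Cb^{-1/2}$. For large $b$ the set $S$ has interior points, and Theorem 2.3 proves (1).

For (2), take any sequences $b_k\to\infty$, $x_k\in\Gamma$, and targets $y_d^k$ satisfying the stated bounds. We may assume $y_d^k(x_k)\to y_0\ne0$. Choose rotations $O_k$ with $O_ke_n=N(x_k)$. For the corresponding solutions, define
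$$\varphi_k(x)=b_k\,\bar\varphi(x_k+b_k^{-1/2}O_kx),\qquad y_k(x)=\bar y(x_k+b_k^{-1/2}O_kx).$$
Then $|\Delta y_k|\le1$, and $\varphi_k$ solves (2.2) with coefficients tending to $(1,1)$ in $C^{0,1/2}$.

Lemma 2.9 bounds $\varphi_k$ and $y_k$ in $L^2$ on unit balls. Elliptic estimates up to the boundary then bound them in $W^{4,p}$ and $W^{2,p}$ on unit balls. A subsequence converges locally in $C^1$ to a pair $(\varphi,y)$ on $\{x_n>0\}$ with zero boundary values and
$$-\Delta\varphi=y-y_0,\qquad-\Delta y=H_{(1,1)}(\varphi),\qquad\varphi=0\ \text{ for }x_n>C.$$

Let $\Phi=\Phi_{(1,1)}$. Integration by parts gives $\Phi'(1)\Phi''(1)=\int_0^1(\Phi'')^2+|\Phi|\,\mathrm dt>0$. Put $s=\tau|y_0|^{1/2}$, and choose the sign in
$$\varphi^*(x)=\pm s^4\Phi(1-x_n/s)$$
so that $\Delta\varphi^*=y_0$ on $\{x_n=0\}$. Then $\varphi^*$ and $y^*=y_0-\Delta\varphi^*$ solve the same half-space problem. By monotonicity, Lemma 2.9 applies to the differences with $\hat y=0$. Hence $\varphi=\varphi^*$.

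Both signs give a profile, because $\phi_{-1}=-\phi_1$ in the proof of Lemma 2.4 when $\lambda_+=\lambda_-$. For large $k$ we can therefore describe $\varphi_k$ along the whole $x_n$-axis.

- On $[0,7s/8]$, its zeros are simple by $C^1$ convergence. Its first arc has the sign of $-y_0$.
- On $(7s/8,9s/8)$, it is described by Theorem 2.5, applied in $B_{s/2}(se_n)$ after a reflection.
- For $x_n\ge9s/8$, it vanishes near the axis up to depth $C$, by Lemma 2.2. It vanishes at all greater distances from the boundary by the bound on $T$.

The sequences were arbitrary, so this description holds on every normal once $b\ge b_0(\Omega,K)$. Let $d_j$ be the zeros on the normal, counted from $\Gamma$, and let $d_\infty$ be their limit. Their regularity follows from Theorem 2.5 and the implicit function theorem, and the convergence is uniform by Dini's theorem. The remaining assertions follow from (1.1) and Theorem 2.5(1), (2). $\square$

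## 3. Switching sets of finite area.

We turn to points at which the singular control is far from admissible. The set $S$ may still contain a hypersurface, and $D^4\bar\varphi$ need not be continuous. So zeros cannot be counted directly by Rolle's theorem.

**THEOREM 3.1.** *There is $\eta=\eta(n)\in(0,1)$ with the following property. Assume* (A1)–(A3)*, and let $x_0\in\Omega$ satisfy*
$$|f_\beta(x_0)-f_\alpha(x_0)|<\eta\,|f_\alpha(x_0)|.\tag{3.1}$$
*Then there is a ball $B$ about $x_0$ in which $\bar u$ is bang-bang, and*
$$\mathcal H^{n-1}(B\cap\{\bar\varphi=0\})<\infty,\qquad\bar u\in BV(B),\qquad|B\cap\{|\bar\varphi|\le\varepsilon\}|\le C\varepsilon^{1/4}\quad\forall\varepsilon>0.$$

No sign of $F$ is required. Away from $S$ we use the following standard fact; compare [19].

**LEMMA 3.2.** *Suppose that $\|\psi\|_{C^{3,1/2}}\le K$ and $\max_{i\le3}|D^i\psi|\ge1$ on a closed unit cube. Then $\mathcal H^{n-1}(\{\psi=0\})\le C$ and $|\{|\psi|\le\varepsilon\}|\le C\varepsilon^{1/3}$, where $C=C(n,K)$.*

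*Proof.* Divide the cube into boundedly many subcubes. On each of them, there are $i\le3$ and a spherical cap of fixed size such that $|\partial_e^i\psi|\ge c$ for all $e$ in the cap. A line in such a direction contains at most three zeros. It meets $\{|\psi|\le\varepsilon\}$ in length at most $C\varepsilon^{1/3}$, by the one-dimensional sublevel estimate; see [6].

The zero set is covered by countably many $C^1$ hypersurfaces, namely regular zero sets of derivatives of order at most two. Apply the area formula to the projections along $n$ uniformly independent directions from the cap. $\square$

*Proof of Theorem 3.1.* We bound the switching area by a measure built from $\nabla\Delta\bar\varphi$. Then we bound this measure by a small multiple of the switching area.

Take $x_0=0$ and $\varphi=\bar\varphi/f_\alpha(0)$. By (2.1), $f:=\Delta^2\varphi$ satisfies $|f-1|\le\eta$ in some ball $B_\rho$. So $Z=\{\varphi=0\}$ is a null set there, and
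$$f=f_1+f_2\chi_{\{\bar\varphi<0\}},\qquad f_1,f_2\in W^{1,1}\cap C,\qquad|f_2|\le\eta.$$
Constants $c,C$ depend only on $n$, and not on $\eta$. Constants $C'$ may depend on the solution, but not on the length $h$ below. We choose $\Lambda,\delta,\theta,\ell$ depending only on $n$, and we choose $\eta$ last.

*Step 1: A decomposition.* Consider closed dyadic cubes $Q$ with center $x_Q$ and side $r=r_Q\le r_0$. If $r_0$ is small, Lemma 2.1 gives polynomials $P_Q$ of degree four with
$$\Delta^2P_Q=1,\qquad\|\varphi_{x_Q,r}-P_Q\|_{C^{3,1/2}(B_\Lambda)}\le\omega:=C\eta.$$
Let $M_Q$ be the Euclidean norm of $D^4P_Q$. Then $M_Q\ge c$, and the values for a cube and its parent differ by at most $C\omega$. Put
$$j_r(x)=\max_{i\le3}r^{i-4}|D^i\varphi(x)|,\qquad\text{so that}\quad2j_r\le j_{r/2}\le16j_r.$$
Call $Q$ *critical* if $\min_Qj_r\le M_Q$.

Fix a dyadic length $h<r_0$. Start with the cubes of side $r_0$ that meet $B_{\rho/4}$, and repeatedly subdivide every critical cube of side larger than $h$. Let $\mathcal W$ consist of the final cubes that meet $Z_h:=\{|\varphi|\le\delta h^4\}$. Define
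$$\Theta(s)=\sum_{Q\in\mathcal W,\ Q\cap B_s\ne\emptyset}r_Q^{n-1}.$$

If $Q$ is not critical, the coefficients of $P_Q$ are at most $C\min_Qj_r$. Lemma 3.2 therefore gives
$$\mathcal H^{n-1}(Z\cap Q)\le Cr^{n-1},\qquad|Z_h\cap Q|\le Cr^n(h/r)^{4/3}\le Chr^{n-1}.\tag{3.2}$$
The critical cubes in $\mathcal W$ have side $h$. Hence all assertions follow once $\Theta(\rho/8)\le C'$ is proved for every $h$.

*Step 2: The measure.* Let $X$ be the mollification of $\nabla\Delta\varphi$ by a radial kernel supported in $B_h$. By Kato's inequality,
$$\mu:=\sum_{i=1}^n\big(\Delta|X_i|+|\Delta X_i|\big)$$
is a sum of nonnegative measures.

Let $Q$ be critical with $M_Q\le4$. Then the coefficients of $P_Q$ are bounded by $C$. Since $\Delta^2P_Q=1$, one of the affine functions $\partial_i\Delta P_Q$ has gradient of length at least $1/n$. Its zero hyperplane $\Pi_Q$ meets $B_{\Lambda/4}$ if $\Lambda$ is large.

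Mollification preserves affine functions, so the rescaled $X_i$ differs from $\partial_i\Delta P_Q$ by at most $C\omega$. Testing $\mu\ge\Delta|X_i|$ with a cutoff function gives
$$\mu\big(B_{\theta r}(x_Q+rp)\big)\ge c(\theta r)^{n-1}\qquad\forall p\in\Pi_Q\cap B_{\Lambda/2},\tag{3.3}$$
provided $\theta\le1$ and $\omega\le c\theta$.

Call such a cube *flat* if $\max_{i\le3}|D^iP_Q|\le\delta$ on $\Pi_Q\cap B_{\Lambda/2}$, and *nonflat* otherwise. For a flat cube, Taylor expansion normal to $\Pi_Q$ and $\Delta^2P_Q=1$ give
$$P_Q=\tfrac1{24}\operatorname{dist}(\cdot,\Pi_Q)^4+O(\delta)$$
in the sense of coefficients. Thus, if $\omega\le\delta$, we have $j_r\le C\delta^{1/4}$ on $Z_h\cap Q$. For small $\delta$ it follows that
$$\text{a flat cube has }M_Q\le2,\text{ and its children that meet }Z_h\text{ are critical.}\tag{3.4}$$

For a nonflat cube, choose $p$ at which the flatness bound fails. With $\theta=c\delta$, we have $\delta/2\le j_r\le C$ on the ball in (3.3). At a given point, these inequalities hold for only boundedly many dyadic $r$. Therefore the balls chosen for all nonflat cubes have overlap at most $C$. The same is true of balls (3.3) chosen for the critical cubes of side $h$ with $M_Q\le4$, since these have equal size.

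*Step 3: Large fourth derivatives.* Let $Q$ be critical with $M_Q\ge2$. The unit tensor $A=D^4P_Q/M_Q$ has double trace in $(0,1/2]$. If $z\mapsto Az$ had rank one, then $A=\pm\nu^{\otimes4}$, whose double trace is $\pm1$. By compactness, this map has two singular values of size at least $c$.

A critical descendant of side $2^{-\ell}r$ contains a point where $|D^3P_Q|\le3M_Q2^{-\ell}$, if $\omega$ is small. In rescaled coordinates, these points lie within $C2^{-\ell}$ of an affine subspace of codimension two. So there are at most $C2^{\ell(n-2)}$ such descendants $Q'$. For large $\ell$,
$$\sum_{Q'}r_{Q'}^{n-1}\le\tfrac12r_Q^{n-1}.\tag{3.5}$$

Fix $\rho/8\le s<t\le\rho/4$. Among the cubes of the construction that meet $B_s$, let $\Sigma_L$, $\Sigma_N$, $\Sigma_h$ be the sums of $r_Q^{n-1}$ over, respectively, the critical cubes with $M_Q>4$, the nonflat cubes, and the critical cubes of side $h$ with $M_Q\le4$.

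The $\ell$th ancestor of a cube counted in $\Sigma_L$, if it exists, is critical with $M>3$. By (3.4) it is counted in $\Sigma_L$ or $\Sigma_N$. Hence (3.5) gives $\Sigma_L\le\frac12(\Sigma_L+\Sigma_N)+C'$. Again by (3.4), no noncritical cube of $\mathcal W$ has a flat parent. Therefore
$$\Theta(s)\le C(\Sigma_N+\Sigma_h)+C'.$$

All dyadic cubes of side larger than $c(t-s)$ together contribute at most $C'/(t-s)$. For the smaller ones we use (3.3) and the bounded overlap. This gives
$$\Theta(s)\le C\mu(B_{(s+t)/2})+C'(t-s)^{-1}.\tag{3.6}$$
The term with $\mu$ is needed only if $h\le c(t-s)$.

*Step 4: Absorption.* Let $h\le c(t-s)$. Let $U$ be the union of the critical cubes in $\mathcal W$, and put $E=\{\bar\varphi<0\}\setminus U$. By (3.2),
$$\mathcal H^{n-1}(\partial E\cap B_t)+h^{-1}|U\cap B_t|\le C\Theta(t).$$
The function $f-f_1-f_2\chi_E$ is bounded in modulus by $\eta\chi_U$, and $\Delta X$ is the mollification of $\nabla f$. Consequently,
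$$\|\Delta X\|_{L^1(B_{(s+3t)/4})}\le C'+C\eta\,\Theta(t).$$
Test $\mu$ with a cutoff function and use $|X|\le C'$. Together with (3.6), this yields
$$\Theta(s)\le C\eta\,\Theta(t)+C'(t-s)^{-2}.$$
This inequality also holds when $h>c(t-s)$, by the remark after (3.6).

Choose $\eta$ with $C\eta\le1/2$. For fixed $h$, the function $\Theta$ is bounded. Iterating along radii with increments proportional to $(3/4)^k$, as in [14, Lemma 6.1], gives $\Theta(\rho/8)\le C'$. $\square$

*Remark 3.2.* For $L=\frac12(y-y_d)^2$, the hypothesis can be checked on the data. At points of $S$ we have $\bar y=y_d$, $F=1$, and $u_s=u_d:=-\Delta y_d+a(\cdot,y_d)$. Outside $S$, Lemma 3.2 applies. So the conclusions of Theorem 3.1 hold for every stationary control near every point where $\beta-\alpha<\eta|u_d-\alpha|$. The argument of [7, Proposition 2.7] then gives
$$J'(\bar u)(u-\bar u)\ge\kappa\|u-\bar u\|_{L^1(B)}^5$$
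for all admissible $u$, with some $\kappa>0$.

*Remark 3.3.* The exponent $1/4$ cannot be improved. Let $0\in\Omega$ and $a=0$, and let $\zeta\in C_c^\infty(\Omega)$ be nonnegative and equal to one near $0$. Put $\bar\varphi=K\zeta x_1^4$ and $y_d=y_\alpha+\Delta\bar\varphi$. Then $\bar u=\alpha$ solves the tracking problem with adjoint state $\bar\varphi$, and (3.1) holds at $0$ for large $K$.

## 4. Conclusions and outlook.

For smooth data, the position of the singular control separates two kinds of behavior. When it lies far outside the bounds, stationary controls have locally bounded variation and satisfy a Hölder form of (1.2). When it lies strictly inside and $F>0$, every junction with a singular region chatters. In the tracking problem with wide bounds, Fuller's solution describes the entire optimal control.

Two questions are left open. Theorem 3.1 requires a small constant $\eta$, and we do not know whether finite area holds whenever $u_s\notin[\alpha,\beta]$. We have verified the flatness hypothesis (2.4) only in the setting of Theorem 2.8(2), and we do not know whether it holds on a dense part of every junction. The latter would follow from a proof that solutions of (2.2) with constant $\lambda$ and quartic growth that vanish on a half-space are one-dimensional.
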